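# On the Minimax Optimality of Affine Codes in Remote Estimation with Multiple Communication Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Remote estimation over an additive noise channel is often analyzed with affine codes, on the grounds that they are minimax against a power-limited jammer. This paper examines that premise for scalar sources of finite variance and unrestricted zero-delay codes with shared randomness. If the noise is independent of the source, then a non-Gaussian source for which the affine code is minimax exists if and only if the signal to noise ratio (SNR) is rational. In particular, the matching condition from the literature is not sufficient. A sufficient condition is proved for a class of symmetric log-concave pairs. If the jammer observes the source, the affine code is minimax at every SNR for a class that contains all Gaussian scale mixtures. The results are applied to single-stage scheduling with a perfect channel, a cheaper noisy channel, a sign side channel and independent noise. There the affine restriction causes a strict loss at every SNR whenever the source density is even and strictly decreasing on $[0,\infty)$. For a uniform source at unit SNR it causes no loss, and an exact saddle point is obtained.

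## I. Introduction

This paper studies the coding assumption behind the two-channel remote estimation problem of Gao, Akyol and Başar [1].

In [2], [3], a sensor decides when to use a perfect channel, and symmetric threshold policies are optimal under suitable assumptions. In [1], a cheaper noisy channel is added. Symmetric policies can then be suboptimal, and a threshold-in-threshold structure is recovered, among symmetric policies, when the sign of the source is also sent. The encoder and decoder are taken to be affine throughout. The reason given in [1] and [4, Remark 4] is that affine codes are minimax when a jammer chooses the noise.

For a Gaussian source this is a theorem of Başar [5]. For other sources, a *matching condition* characterizes when the best estimator is linear [6]. It is stated in [7] and [8, Theorems 3 and 5] that matching also makes the linear encoder optimal, and that matched noise independent of the source gives a saddle point. This would cover every infinitely divisible source at every SNR. However, sufficiency rests on [7, Theorem 2], whose proof treats an infimum of convex functionals as convex. (Theorem numbers refer to the arXiv versions.)

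In this paper, we show that matching is not sufficient, and we prove the following for sources of finite variance.

1. If the affine code is optimal against independent noise, then the centered source is symmetric and its moment generating function is entire of order at most two. If in addition the SNR is irrational, or the source is infinitely divisible, then the source is Gaussian (Theorem 1). The Gaussian characterizations in [6], [7] require two SNR values.
2. Matching is sufficient when the source is symmetric and log-concave and the noise density is a nonincreasing log-concave function of $v^2$ (Theorem 2). This gives non-Gaussian examples at every rational SNR (Theorem 3).
3. A jammer who observes the source can force the affine distortion for all Gaussian scale mixtures at every SNR, and for all symmetric unimodal densities at unit SNR (Theorem 4).
4. In the single-stage problem of [1] with the side channel and a cheaper noisy channel, affine codes are strictly suboptimal for every even density that is strictly decreasing on $[0,\infty)$ (Theorem 5). For the uniform source at unit SNR, we solve the problem over all schedules and codes (Theorem 6).

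## II. Problem Formulation

### A. System Model

We consider the single-stage problem to which [1] reduces its sequential problems. A sensor observes a real source $X$ with finite positive variance and selects $U=f(X)\in\{0,1,2\}$, at cost $c(U)=0$, $c_1$ or $c_2$, respectively. Let $\mathcal T_i=f^{-1}(i)$.

The decoder observes $U$. If $U=2$, it also observes $X$. If $U=1$, an encoder sends $Y$ and the decoder observes $Y+V$. In the *modified problem*, the decoder also receives $S=\operatorname{sgn}X$ when $U=1$.

A *branch* is the set $\mathcal T_1$ in the original problem, and either $\mathcal T_1\cap(0,\infty)$ or $\mathcal T_1\cap(-\infty,0)$ in the modified problem.

### B. Decision Strategies

On each branch $B$ of positive probability, a *code* consists of Borel maps
$$Y=g(X,W),\qquad \hat X=h(Y+V,W),\qquad \mathbb E[Y^2\mid X\in B]\le P.$$
The shared random variable $W$ is independent of $(X,V)$. Such randomization is also allowed in [5], [8]. A code that ignores $W$ is *deterministic*.

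A *blind* jammer chooses $V$ independent of $X$, with mean zero and variance at most $\sigma^2$. This is the independence assumption of [1]. An *informed* jammer, as in [8], chooses the conditional law of $V$ given $X$, subject to $\mathbb EV^2\le\sigma^2$. There is no other noise. The SNR is $\gamma=P/\sigma^2\in(0,\infty)$.

The *affine code* centers the source, scales it to power $P$, and uses the best affine decoder for noise variance $\sigma^2$. Its worst-case distortion against a blind jammer is $\operatorname{Var}(X\mid X\in B)/(1+\gamma)$.

### C. Optimization Problems

*Coding game.* Let $f\equiv1$, with no side channel. We say that the affine code is *minimax* if
$$\inf_{\text{codes}}\ \sup_V\ \mathbb E(X-\hat X)^2=\frac{\operatorname{Var}X}{1+\gamma}.$$
Against an informed jammer, the channel input and output of the affine code are multiplied by a shared fair sign. This cancels the cross term between $X$ and $V$, so the right side is again guaranteed.

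*Scheduling game.* With a blind jammer, let
$$J^*=\inf\ \sup_V\ \mathbb E\big[c(U)+(X-\hat X)^2\big],$$
where the infimum is over all schedules, codes and estimates. Let $J_{\rm aff}$ be the same infimum with the affine code on each branch. Neither infimum is restricted to symmetric schedules.

## III. Preliminaries

### A. Normalization and Matching

Sections III–V concern the coding game. Put
$$k=\frac{\gamma}{1+\gamma},\qquad D=k(1-k).$$
After shifting and scaling, we may assume
$$\mathbb EX=0,\qquad \mathbb EX^2=P=k,\qquad \sigma^2=1-k.$$
The affine code is then $g(x)=x$, $h(y)=ky$, and its worst-case distortion is $D$. Write $Z=X+V$. The pair $(X,V)$ is *matched* if $\mathbb E[X\mid Z]=kZ$.

If $V$ has mean zero and variance $1-k$, then for all real $x,u$,
$$\mathbb E\big(x-k(u+V)\big)^2+Du^2=(1-k)x^2+k(u-x)^2+kD.\tag{1}$$

Our optimality proofs exhibit an admissible noise for which
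$$\mathbb E(X-\hat X)^2+D\,\mathbb EY^2\ \ge\ (1-k^2)\,\mathbb EX^2\tag{2}$$
holds for all deterministic codes, of any power. Conditioning on $W$ extends (2) to randomized codes. Its right side equals $D+Dk$. Hence (2) implies that this noise and the affine code form a saddle point.

### B. Least Favorable Noise

Call $V$ a *blocking noise* for $X$ if it is independent of $X$, has mean zero and variance $1-k$, and no deterministic code of power at most $k$ has distortion below $D$ against it.

**Lemma 1.** *If the affine code is minimax against a blind jammer, then a blocking noise exists.*

*Proof.* Let $\mathcal N$ be the set of laws with mean zero and variance at most $1-k$. It is convex and weakly compact. Suppose that no blocking noise exists. Then each $\nu\in\mathcal N$ admits a deterministic code with distortion below $D$. (If the variance of $\nu$ is below $1-k$, use the affine code.)

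By approximation in $L^2$, its decoder can be taken bounded and continuous. The distortion of such a code is a weakly continuous affine function of the noise law. By compactness, finitely many of these functions $d_1,\dots,d_N$ satisfy $\max_{\nu}\min_i d_i(\nu)<D$.

The minimax theorem for continuous bi-affine functions on compact convex sets [9] gives a probability vector $w$ with $\max_\nu\sum_iw_id_i(\nu)<D$. Letting $W$ select code $i$ with probability $w_i$ contradicts the hypothesis. ∎

## IV. The Problem with a Blind Jammer

### A. Necessary Conditions

We first test the affine code against a code that reserves a narrow output window for rare large source values. The idea resembles flash signaling [10].

**Lemma 2.** *Let $V$ be a blocking noise for $X$, and let $Z^*=\max(|Z|,|V|)$. For each $\rho\in(1,k^{-1/2})$ there are constants $C,t_0$ such that*
$$\mathbb P(|X|\ge t)\le \frac Ct\,\mathbb P(Z^*\ge\rho t),\qquad t\ge t_0.\tag{3}$$

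*Proof.* Fix $\rho'\in(\rho,k^{-1/2})$ and let $\eta=(1-k)(1-k\rho'^2)>0$. Choose $\delta\in(0,1)$ and $b>0$ such that
$$1+\delta\le\rho',\qquad \delta^2\le\eta/8,\qquad 8\,\mathbb P(|V|>b)\le\eta/8.$$
Let $t$ be large, $A=\{t\le X\le(1+\delta)t\}$ and $p=\mathbb P(A)$. Finite variance gives $t^2p\to0$ as $t\to\infty$. Define $\alpha\in[0,1]$ by
$$\alpha^2\,\mathbb E[X^2;A^c]+\rho'^2t^2p=k.\tag{4}$$
Then $1-\alpha=O(t^2p)$. For $a\in[\rho t+b,\rho't]$, consider the code
$$Y=\begin{cases}a&\text{on }A,\\ \alpha X&\text{on }A^c,\end{cases}\qquad h(y)=\begin{cases}t&\text{if }|y-a|\le b,\\ ky&\text{otherwise.}\end{cases}$$
Its power is at most $k$, so its distortion $d(a)$ is at least $D$. By (4),
$$d(a)+Dk=\mathbb E\big[(X-\hat X)^2+D\rho'^2t^2;A\big]+\mathbb E\big[(X-\hat X)^2+D\alpha^2X^2;A^c\big].$$
We compare this with $D+Dk=\mathbb E[(1-k)X^2+kD]$, separately on $A$ and $A^c$.

On $A$ we have $|X-ka|\le2t$, so the conditional distortion given $X$ is at most $\delta^2t^2+8t^2\mathbb P(|V|>b)+2$. Also $D\rho'^2t^2-(1-k)X^2\le-\eta t^2$. Thus $A$ contributes at most $-\eta t^2p/2$ to $d(a)-D$.

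On $A^c$, the decoder $ky$ would contribute at most $(1-\alpha)^2=O(t^4p^2)$, by (1). Put $Z_\alpha=\alpha X+V$. Inside the window we have $0\le kZ_\alpha\le t$, and replacing $kZ_\alpha$ by $t$ adds
$$(t-kZ_\alpha)(t+kZ_\alpha-2X)\le2t(t+X^-)$$
to the squared error, where $X^-=\max(-X,0)$. Therefore, for large $t$ and every allowed $a$,
$$\frac{\eta}{4}t^2p\le2t\,\mathbb E\big[t+X^-;\ |Z_\alpha-a|\le b\big].$$

Average over $a$ uniformly in its interval, noting that $\alpha$ does not depend on $a$. The indicator averages to at most $(C_1/t)\mathbf 1\{Z_\alpha\ge\rho t\}$. We have $Z_\alpha\le Z^*$. Moreover, $X<0$ and $Z_\alpha\ge\rho t$ imply $V\ge\rho t$. By independence and $\mathbb EX^-\le1$,
$$\mathbb E[t+X^-;Z_\alpha\ge\rho t]\le(t+1)\,\mathbb P(Z^*\ge\rho t).$$
Hence $p\le(C_2/t)\mathbb P(Z^*\ge\rho t)$. Sum this bound over $t,(1+\delta)t,(1+\delta)^2t,\dots$, and repeat the argument for $(-X,-V)$. ∎

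Write $M_X(s)=\mathbb Ee^{sX}$.

**Theorem 1.** *Let $V$ be a blocking noise for the centered source $X$ at SNR $\gamma$. Then:*

*(a) $X$ and $V$ are symmetric, $M_X$ and $M_V$ are entire, and $M_X$ has order at most two.*

*(b) At every complex point, the order of vanishing of $M_X$ is $\gamma$ times that of $M_V$.*

*(c) If $\gamma$ is irrational, or if $X$ is infinitely divisible, then $X$ and $V$ are Gaussian.*

*Proof.* **Step 1: moments.** No decoder can improve on the affine one for either encoder $\pm x$. Hence both $(X,V)$ and $(-X,V)$ are matched. By Jensen's inequality,
$$\mathbb E|V|^j\le\mathbb E|Z|^j\le k^{-j}\,\mathbb E|X|^j.$$
So $\mathbb E|X|^j<\infty$ implies $\mathbb E(Z^*)^j<\infty$, and then (3) implies $\mathbb E|X|^{j+1}<\infty$. By induction, all moments are finite.

Regard $M_X$, $M_V$ and $M_Z=M_XM_V$ as formal power series. The identities $\mathbb E[XZ^j]=k\,\mathbb EZ^{j+1}$ say that $M_X'/M_X=kM_Z'/M_Z$. Thus
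$$M_Z=M_X^{1/k},\qquad M_V=M_X^{1/\gamma}.\tag{5}$$
The second identity also holds for $-X$. Hence all three series are even, and their coefficients are nonnegative.

**Step 2: convergence near zero.** Let $K=\sum_{j\ge1}\big|\binom{1/k}{j}\big|$, so that $1<K<\infty$. Fix $\rho$ as in Lemma 2, and choose $t_1\ge t_0$ with $C/t_1\le1/(4K)$. For any even convex $\varphi\ge0$, Jensen's inequality gives $\mathbb E\varphi(Z^*)\le2\,\mathbb E\varphi(Z)$. Integrating (3) yields
$$\mathbb E\varphi(\rho X)\le\varphi(\rho t_1)+\frac1{2K}\,\mathbb E\varphi(Z).\tag{6}$$

Let $A_n$ and $B_n$ be the truncations at degree $n$ of $M_X-1$ and $M_Z-1$. Apply (6) to the corresponding truncation of $\cosh(sx)-1$. For $s\ge0$,
$$A_n(s)\le A_n(\rho s)\le\cosh(\rho t_1s)-1+\frac{B_n(s)}{2K}.$$
If $A_n(s)\le1$, the binomial expansion of (5) gives
$$B_n(s)\le\sum_{j\ge1}\Big|\binom{1/k}{j}\Big|A_n(s)^j\le KA_n(s).$$
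Therefore
$$A_n(s)\le1\quad\Longrightarrow\quad A_n(s)\le2\big(\cosh(\rho t_1s)-1\big).$$
Choose $s_0>0$ so that the last expression is at most $1/2$ on $[0,s_0]$. Since $A_n$ is continuous and $A_n(0)=0$, we get $A_n(s_0)\le1/2$ for every $n$. Hence $M_X(s_0)$ and $M_Z(s_0)$ are finite. The moments now determine the laws, so $X$ and $V$ are symmetric.

**Step 3: growth.** Applying (6) to $\cosh(sx)$ gives
$$M_X(\rho s)\le\cosh(\rho t_1s)+M_Z(s).\tag{7}$$
Suppose that $M_Z$ has finite radius of convergence $R$. By (7), $M_X$ has radius at least $\rho R$. It is positive on $[0,R]$, so (5) continues $M_Z$ analytically through $R$. This contradicts Pringsheim's theorem, by which a series with nonnegative coefficients is singular at its radius of convergence [11]. Thus $M_Z$, $M_X$ and $M_V$ are entire.

With $\Lambda=\log M_X$, (5) and (7) give
$$\Lambda(\rho s)\le\log2+\rho t_1s+\Lambda(s)/k,\qquad s\ge0.$$
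Since $\rho<1/k$, iteration gives $\Lambda(\rho^n)=O(k^{-n})$. Also $|M_X(z)|\le M_X(|z|)$. Hence the order of $M_X$ is at most $\log(1/k)/\log\rho$. Letting $\rho\uparrow k^{-1/2}$ proves (a).

**Step 4: zeros.** By (5), $M_X'/M_X=\gamma M_V'/M_V$ as meromorphic functions. Comparing residues proves (b).

If $\gamma$ is irrational, (b) shows that $M_X$ has no zeros. If $X$ is infinitely divisible, its $n$-th convolution root has an entire moment generating function. The multiplicity of any zero is then divisible by every $n$, so again there are none.

By Hadamard's theorem [11], a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. So $X$ is Gaussian, and by (5) so is $V$. ∎

**Remark 1.** Two independent copies of a Laplace variable are matched at $\gamma=1$. By Theorem 1, some deterministic nonlinear code is strictly better than the affine code for this pair. Hence matching is not sufficient.

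Step 4 is a classical type of argument in characterization theory [12]. What makes it available under finite variance alone is the tail bound (3), which comes from optimality of the encoder.

### B. Sufficient Conditions

**Theorem 2.** *Let $X$ and $V$ be independent and matched, with variances $k$ and $1-k$. Suppose that $X$ has an even log-concave density $p_X$. Suppose that $V$ has density $\theta(v^2)$, where $\theta$ is nonincreasing and log-concave on $[0,\infty)$. Then (2) holds. In particular, $V$ and the affine code form a saddle point against either jammer.*

*Proof.* Extend $\theta$ by $\theta(s)=\theta(0)$ for $s<0$. It remains nonincreasing and log-concave. The function $\Theta(s)=\int_s^\infty\theta$ is nonnegative, convex and Lipschitz. Define
$$Q(x,y,z)=(x-z)^2+(1-k)(y^2-z^2),\qquad F(y,z)=\mathbb E\,\Theta\big(Q(X,y,z)\big).$$

**Step 1: $F(y,z)\le F(y,y)$ for all $y,z$.** The function $F$ is even and locally absolutely continuous in $z$. For almost every $z>0$,
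$$\partial_zF=2\,\mathbb E\big[(X-kz)\,\theta(R^2+\tau)\big],\qquad R=|X-z|,\quad\tau=(1-k)(y^2-z^2).$$
It suffices to show that this is nonnegative when $\tau>0$ and nonpositive when $\tau<0$.

Where $R$ has positive density, put $q(r)=p_X(r+z)/p_X(r-z)$. By evenness and log-concavity, $q\le1$ and $q$ is nonincreasing. Hence
$$\psi(r):=\mathbb E[X-kz\mid R=r]=(1-k)z-r\,\frac{1-q(r)}{1+q(r)}$$
is nonincreasing. Matching gives $\mathbb E[\psi(R)\theta(R^2)]=0$ for almost every $z$.

Suppose first that $\mathbb E\theta(R^2)>0$. We use the fact that two nonincreasing functions of one random variable have nonnegative covariance.

*Case I: $\tau>0$.* Weight the law of $R$ by $\theta(R^2)$. Under this law $\psi$ has mean zero. The ratio $\theta(r^2+\tau)/\theta(r^2)$ is nonincreasing, by log-concavity. Hence $\mathbb E[\psi(R)\theta(R^2+\tau)]\ge0$.

*Case II: $\tau<0$.* Weight the law of $R$ by $\theta(R^2+\tau)$. The ratio $\theta(r^2)/\theta(r^2+\tau)$ is nonincreasing and has positive mean, and its product with $\psi$ has mean zero. Hence $\mathbb E[\psi(R)\theta(R^2+\tau)]\le0$.

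Suppose next that $\mathbb E\theta(R^2)=0$, that is, the density of $Z$ vanishes at $z$. Then $X$ and $V$ have finite upper endpoints $\bar x,\bar v$, and $z\ge\bar x+\bar v$. For $\tau>0$ the derivative is zero, because $\theta$ is nonincreasing. For $\tau<0$, note that matching and $X\ge Z-\bar v$ give $kZ\ge Z-\bar v$. Letting $Z$ approach its upper endpoint gives $k(\bar x+\bar v)\ge\bar x$. Thus $X\le kz$, and the derivative is nonpositive. This completes Step 1.

**Step 2: the bound.** Take a deterministic code for which the left side of (2) is finite. Put $z(y)=h(y)/k$ and $s(x,y)=Q(x,y,z(y))$. Expanding gives
$$k\,s(x,y)=(x-h(y))^2+Dy^2-(1-k)x^2.\tag{8}$$
With $v=y-g(x)$, convexity of $\Theta$ gives
$$\big(s(x,y)-v^2\big)\,\theta(v^2)\ \ge\ \Theta(v^2)-\Theta\big(s(x,y)\big).$$
Integrate against $p_X(x)\,dx\,dy$. By translation invariance in $y$, the first term on the right integrates to
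$$\int\Theta(v^2)\,dv=\int F(y,y)\,dy=2\,\mathbb EV^2<\infty.$$
Hence, by Step 1,
$$\mathbb E\,s(X,Y+V)-(1-k)\ \ge\ \int\big[F(y,y)-F(y,z(y))\big]dy\ \ge\ 0.$$
Substituting (8) and $\mathbb E(Y+V)^2=\mathbb EY^2+1-k$ gives (2). ∎

**Remark 2.** The use of a convex function adapted to the noise is in the spirit of the generalized information bounds of Ziv and Zakai [13].

The classical criterion for uncoded transmission to meet Shannon's bound [14] does not cover the non-Gaussian pairs above. For squared error it requires $p_V(y-x)$ to have the form $a(x)b(y)e^{\beta xy}$, which makes $V$ Gaussian.

### C. Rational and Irrational SNR

**Theorem 3.** *For $\gamma>0$, the following are equivalent.*

*(i) For some non-Gaussian source of finite positive variance, the affine code is minimax against a blind jammer at SNR $\gamma$.*

*(ii) Some non-Gaussian source of finite positive variance has a blocking noise at SNR $\gamma$.*

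*(iii) $\gamma$ is rational.*

*When they hold, the source can be chosen with a smooth, even, log-concave density.*

*Proof.* Lemma 1 gives (i)⇒(ii), and Theorem 1 gives (ii)⇒(iii).

Let $\gamma=m/n$. Put $\xi_i=N_i+a\varepsilon_i$, where $a>0$, the $N_i$ are standard normal, the $\varepsilon_i$ are fair signs, and all are independent. Up to a common scale factor, take
$$X=\xi_1+\dots+\xi_m,\qquad V=\xi_{m+1}+\dots+\xi_{m+n}.$$
The pair is matched by exchangeability. The source is not Gaussian, because $e^{ms^2/2}\cosh^m(as)$ has zeros.

Let $p$ be the density of a sum of $j$ terms, where $j\in\{m,n\}$. We show that, for small $a$, the function $-p'(x)/(xp(x))$ is nonnegative and nondecreasing on $(0,\infty)$. Then $p(\sqrt s)$ is nonincreasing and log-concave in $s$. This also makes $p$ log-concave, so Theorem 2 applies.

Let $E=\varepsilon_1+\dots+\varepsilon_j$ and
$$\mu_a(u)=\frac{d}{du}\log\mathbb E\exp\Big(uE-\frac{a^2E^2}{2j}\Big).$$
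Since $p(x)$ is proportional to $\mathbb E\exp(-(x-aE)^2/(2j))$,
$$-\frac{p'(x)}{xp(x)}=\frac1j-\frac{a^2}{j^2}\,\frac{\mu_a(u)}u,\qquad u=\frac{ax}j.$$
The function $\mu_a$ is odd, and $\mu_a'$ is a variance bounded by $j^2$. So the right side is nonnegative when $a^2\le1/j$.

It remains to show that $\mu_a(u)/u$ decreases, which follows if
$$H(a,u)=\frac{\mu_a(u)-u\mu_a'(u)}{u^3}>0.$$
By oddness and analyticity, $H$ extends continuously to $[0,1]\times[0,\infty)$. Since $\mu_0(u)=j\tanh u$, we have $H(0,u)>0$ for all $u\ge0$, with $H(0,0)=2j/3$.

As $u\to\infty$, $\mu_a(u)\to j$ and $u\mu_a'(u)\to0$, uniformly in $a\in[0,1]$. Thus $H>0$ for all $u$ beyond a fixed $u_0$. On $[0,u_0]$, positivity for small $a$ follows from uniform continuity. ∎

**Corollary 1.** *Consider a blind jammer.*

*(a) For $p_X(x)\propto e^{-|x|^q}$ with $q>0$, the affine code is minimax at $\gamma=1$ if and only if $q\ge2$. For $q<2$ it is not minimax at any SNR.*

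*(b) For a uniform source, the affine code is minimax at $\gamma=1$. It is not minimax when $1/\gamma$ is not an integer.*

*Proof.* For the positive statements, apply Theorem 2 with $V$ an independent copy of $X$.

For the negative statements, use Lemma 1 and Theorem 1. If $q\le1$, then $M_X$ is not entire. If $1<q<2$, its order is $q/(q-1)>2$. For the uniform source the zeros of $M_X$ are simple, so Theorem 1(b) forces $1/\gamma$ to be an integer. ∎

**Remark 3.** The loss can be a fixed fraction of the distortion. Let $X$ be uniform on $[0,1]$. Let $h$ be the distribution function of the density $p(y)=\frac34(1-y^2)_+$, and let $Y=h^{-1}(X)$, so that $P=1/5$. By the Cauchy–Schwarz and Hölder inequalities,
$$\mathbb E\big(h(Y+v)-h(Y)\big)^2\le v^2\int_0^1\mathbb E\,p(Y+tv)^2\,dt\le v^2\int p^3=\frac{27}{70}v^2.$$
Against a blind jammer, the distortion is therefore at most $\frac{162}{175}\operatorname{Var}(X)/\gamma$. This beats the affine code whenever $\gamma>162/13$.

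## V. The Problem with an Informed Jammer

The arithmetic obstruction disappears when the noise may depend on the source.

**Theorem 4.** *Let $X$ have finite positive variance. The affine code with a shared random sign is minimax against an informed jammer in each of the following cases.*

*(a) The SNR is arbitrary, and $X$ is a coordinate of a planar vector $(X,X')$ whose density is a nonincreasing function of the radius. This includes every scale mixture of centered Gaussian densities.*

*(b) The SNR is one, and $X$ has a symmetric unimodal density.*

*Proof.* (a) The jammer draws $X'$ from its conditional law given $X$ and sends $V=X'/\sqrt\gamma$. Then $\mathbb E[V\mid X]=0$ and $\mathbb EV^2=1-k$. The density of $(X,V)$ is a nonincreasing function of $(1-k)x^2+kv^2$.

For a deterministic code, consider the map
$$(x,v)\mapsto(e,y),\qquad y=g(x)+v,\quad e=x-h(y).$$
It is a composition of two measurable shears, so it preserves area. The quadratic forms $e^2+Dy^2$ and $(1-k)x^2+kv^2$ both have determinant $D$. Hence the set of $(x,v)$ for which $e^2+Dy^2\le t$ has the same area as the ellipse $(1-k)x^2+kv^2\le t$. That ellipse has the largest probability among sets of its area. Integrating the complementary probabilities over $t$ gives
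$$\mathbb E(X-\hat X)^2+D\,\mathbb E(Y+V)^2\ge\mathbb E\big[(1-k)X^2+kV^2\big]=2D.$$
Since $\mathbb E(Y+V)^2=\mathbb EY^2+1-k$, this is (2).

For a Gaussian scale mixture $X=RN$, take $X'=RN'$, with $N'$ an independent standard normal variable.

(b) A symmetric unimodal density is a mixture of centered uniform densities. Write $X=R\xi$, with $\xi$ uniform on $[-1,1]$ and independent of $R>0$. The jammer draws $R$ from its conditional law given $X$ and sends $V=R\xi'$, where $\xi'$ is an independent copy of $\xi$.

Inequality (2) is unchanged when source and noise are scaled together. By Theorem 2, it therefore holds conditionally on $R$. Averaging over $R$ finishes the proof. ∎

**Remark 4.** The Laplace density is a Gaussian scale mixture. By Theorem 4 and Corollary 1, the informed jammer does strictly better than the blind one for this source, at every SNR. So the affine value stated in [8] is correct here, but noise independent of the source cannot enforce it.

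## VI. The Problem with Two Channels

We return to the scheduling game, in its original units.

### A. Strictly Unimodal Sources

**Theorem 5.** *Let $X$ have finite variance and an even density that is strictly decreasing on $[0,\infty)$. Let $0\le c_1<c_2$. In the modified problem, $J^*<J_{\rm aff}$ for every $\gamma$. In the original problem, $J^*<J_{\rm aff}$ for every irrational $\gamma$.*

*Proof.* Write each conditional variance as a minimum over centers, and optimize the schedule pointwise. This gives $J_{\rm aff}=\inf\Phi$, where
$$\Phi(a,b_+,b_-)=\mathbb E\min\Big\{(X-a)^2,\ c_1+\frac{(X-b_S)^2}{1+\gamma},\ c_2\Big\},$$
with $b_+=b_-$ in the original problem. By bounded convergence, $\Phi$ extends continuously to infinite values of its arguments, so it has a minimizer. The corresponding pointwise schedule $f$ attains $J_{\rm aff}$, and its region $\mathcal T_1$ is bounded.

Moreover, $\mathcal T_1$ has positive probability. Otherwise the minimum would equal $\mathbb E\min\{(X-a)^2,c_2\}$. Moving $b_+$ to a point $x>0$ with $(x-a)^2>c_2$ would then lower $\Phi$, because $c_1<c_2$ and the density is positive everywhere.

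Fix a branch $B$ of positive probability. In the original problem, the law of $X$ given $X\in B$ is bounded and hence not Gaussian. For irrational $\gamma$, it has no blocking noise by Theorem 1(c).

In the modified problem, $B$ lies in a half-line, so $p_X$ is one-to-one on $B$. If the conditional law were symmetric about its mean $m$, then for almost every $x\in B$ we would have $2m-x\in B$ and $p_X(x)=p_X(2m-x)$. This forces $x=m$, which is impossible. By Theorem 1(a), there is no blocking noise at any SNR.

In both cases, Lemma 1 gives a code on $B$ whose worst-case distortion is strictly below the affine one. Use this code and leave the rest of the strategy unchanged. ∎

Theorem 5 applies to the Gaussian source and to the Laplace source studied in [1]. It does not affect the results of [1] that are stated within the affine class. It shows that the worst-case formulation does not justify that class.

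### B. Uniform Source

**Theorem 6.** *Let $X$ be uniform on $[-L,L]$, let $\gamma=1$, and let $c_1,c_2\ge0$. Put $d=1$ in the original problem and $d=2$ in the modified problem. Then*
$$J^*=J_{\rm aff}=\frac1{2L}\min_{\substack{\ell_0,\ell_1,\ell_2\ge0\\ \ell_0+\ell_1+\ell_2=2L}}\Big(\frac{\ell_0^3}{12}+\frac{\ell_1^3}{24d^2}+c_1\ell_1+c_2\ell_2\Big).\tag{9}$$
*A saddle point consists of centered uniform noise of variance $\sigma^2$, affine codes, and the following schedule, built from minimizing lengths.*

- *In the original problem, $\mathcal T_0$ and $\mathcal T_1$ are any disjoint subintervals of $[-L,L]$ of lengths $\ell_0$ and $\ell_1$.*
- *In the modified problem, $\mathcal T_0=\{|x|\le\ell_0/2\}$ and $\mathcal T_1=\{\ell_0/2<|x|\le(\ell_0+\ell_1)/2\}$.*

*Proof.* The stated strategies cost at most the right side of (9) against every admissible noise.

Conversely, fix the uniform noise and any strategy. Let $B\subset[-L,L]$ be a branch of Lebesgue measure $\ell>0$, and put $\pi(x)=|B\cap(-\infty,x]|$. Given $X\in B$, the variable $\pi(X)$ is uniform on $[0,\ell]$ and determines $X$ almost surely. The code on $B$ is therefore also a code for $\pi(X)$, with estimate $\pi(\hat X)$. Since $\pi$ is 1-Lipschitz, Theorem 2 gives
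$$\mathbb E\big[(X-\hat X)^2\mid X\in B\big]\ge\mathbb E\big[(\pi(X)-\pi(\hat X))^2\mid X\in B\big]\ge\frac{\ell^2}{24}.$$
The same construction bounds the conditional distortion on $\mathcal T_0$ below by $\ell_0^2/12$, where $\ell_i=|\mathcal T_i\cap[-L,L]|$.

Weight these bounds by the probabilities of the regions. For two branches, use $\ell_+^3+\ell_-^3\ge(\ell_++\ell_-)^3/4$. The cost is then at least the right side of (9). ∎

For example, consider the original problem with $c_1<c_2$ and $L\ge\sqrt{c_2}+\sqrt{2(c_2-c_1)}$. Then $\ell_0=2\sqrt{c_2}$, $\ell_1=2\sqrt{2(c_2-c_1)}$, and
$$J^*=c_2-\frac2{3L}\Big(c_2^{3/2}+\sqrt2\,(c_2-c_1)^{3/2}\Big).$$
At unit SNR, the asymmetric arrangement in the counterexample of [1], with these lengths, is thus globally minimax among all schedules and codes.

## VII. Conclusions

Against noise independent of the source, affine codes can be minimax for a non-Gaussian source of finite variance exactly when the SNR is rational. Against a jammer who observes the source, they are minimax at every SNR for a broad symmetric class. In the single-stage two-channel problem with a sign side channel and a cheaper noisy channel, they lose strictly for even densities that strictly decrease on $[0,\infty)$. They are exactly optimal for the uniform source at unit SNR.

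Several questions remain open. At a fixed rational SNR there is a gap between Theorems 1 and 2, which includes the uniform source at $\gamma=1/n$ for $n\ge2$. We have not found the value of the game when affine codes fail, and we have not treated scheduling against an informed jammer.
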